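\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\size}{\mathit{size}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\stock}{\mathrm{stock}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\mO}{\mathrm{O}}
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}

\title{Reallocation with Room for a Constant Number\\ of Extra Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the reallocation problem of Ishii, Kawahara, Makino and Ono, products with given sizes and transit times are moved in parallel between warehouses, subject to carry-out, carry-in and warehouse capacities. Deciding feasibility is NP-complete, and their algorithm for general instances enlarges the carry capacities and doubles every warehouse.

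We show that room for a constant number of extra products is enough. We assume only that each product fits its carry capacities and that the initial and final contents fit the warehouses. A deterministic polynomial-time algorithm then finds a schedule that obeys all carry capacities, exceeds each warehouse capacity by at most $16$ times the size of the largest product entering or leaving it, and has completion time within a constant factor of the optimum. Both losses are necessary, apart from the values of the constants. For uniform transit time, we attain the optimal completion time if the carry capacities are also augmented by a constant number of products. For uniform product size and arbitrary transit times, we give a $6$-approximation algorithm with no augmentation. The main tool is a one-sided Steinitz-type theorem for weighted bipartite multigraphs, whose error does not grow with the size of the graph or the number of time steps.
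\end{abstract}

\section{Introduction}\label{sec:intro}

{\large\bf Problem setting}:
A collection of products has to be moved between warehouses. Product $p$ occupies $\size(p)$ units of space and travels directly from its source $s(p)$ to its sink $t(p)$, which takes $\tau(p)$ time steps. In one step, a warehouse $w$ can dispatch products of total size at most $d^+(w)$ and accept products of total size at most $d^-(w)$. We call these its \emph{carry capacities}. It can never hold more than its \emph{warehouse capacity} $c(w)$. The \emph{reallocation problem}, introduced by Ishii, Kawahara, Makino and Ono~\cite{IKMO}, asks for departure times that finish the move as early as possible.

The problem is most delicate when the warehouses are nearly full. For example, let $w_1$ hold $N$ products of size $5$, let $w_2$ hold $5N$ products of size $1$, and suppose that the two contents are to be exchanged. Both warehouse capacities are $5N$, all transit times are $1$, and the carry capacities let one product travel in each direction per step. No feasible schedule exists, since the first move overfills one of the warehouses. Doubling the warehouses removes the obstacle at the price of $5N$ extra units each. However, two extra units already suffice: send a small product at every step, and a large one at times $2,7,12,\dots$. We ask whether so little extra room suffices in every network, even if the move has to be nearly as fast as the carry capacities and transit times permit.

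\medskip\noindent
{\large\bf Applications and related work}:
Moves of this kind arise in logistics and in storage systems. Miwa and Ito~\cite{MI00} and Kam et al.~\cite{KKMN24} study the feasibility of moving items one at a time. Parallel data migration with space constraints is studied in~\cite{HHKSW01,AHH10}, for objects of equal size and without transit times.

The closest work is~\cite{IKMO}. There the problem is solved exactly when product size and transit time are both uniform, and feasibility is shown to be NP-complete already for sizes $1$ and $2$. When the warehouse capacities are unbounded, a $6$-approximation algorithm is given. For general instances, the rounding method of Korupolu et al.~\cite{KMRT15} is used to attain the optimal completion time, after each carry capacity is augmented by two products and each warehouse capacity is doubled. As observed in~\cite{IKMO}, \emph{every} schedule fits into the doubled warehouses. Thus that algorithm does not control storage.

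Storage is hard to control because it is cumulative: rounding errors made at different times add up. This is the difficulty of prefix discrepancy. Bansal, Rohwedder and Svensson~\cite{BRS22} study it for $m$ vectors with two nonzero entries each. They conjecture a constant bound, whereas iterated rounding gives $\mO(\log m)$ and a theorem of Banaszczyk~\cite{Ban12} gives $\mO(\sqrt{\log m})$. Related two-sided rounding questions for unsplittable flows are treated in~\cite{MS20,LR25,BLRT26}. We do not use any two-sided prefix bound.

We do build on two classical ideas. One is the one-sided rounding of Dinitz, Garg and Goemans~\cite{DGG99}. The other is Chobanyan's~\cite{Cho94}: an ordering of vectors can be improved by splitting it into two subsequences, each of which inherits half of the error.

\medskip\noindent
{\large\bf Our contribution}:
Let $\sigma^+(w)$ and $\sigma^-(w)$ be the largest sizes of a product leaving and entering $w$, and let $\sigma(w)$ be the larger of the two. Let $\tau_{\max}$ be the longest transit time. Let $\rho_{\max}$ be the largest ratio, rounded up, of the total size leaving or entering a warehouse to the corresponding carry capacity. Both $\tau_{\max}$ and $\rho_{\max}$ are lower bounds on the optimal completion time $\opt$. As in~\cite{IKMO}, we assume throughout that each product fits its carry capacities and that the initial and final contents fit the warehouses.

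Our main result, Theorem~\ref{th:main}, is a deterministic polynomial-time algorithm for arbitrary sizes, transit times and capacities. Its schedule obeys the original carry capacities, and has
\[
\text{stock at most } c(w)+16\,\sigma(w) \text{ at every } w,
\qquad
\text{completion time } \tau_{\max}+\mO(\rho_{\max}).
\]
The extra room does not depend on $c(w)$, on the numbers of products and warehouses, or on the length of the schedule. To our knowledge, no such guarantee was known even for unit transit times. The statement is analogous to the theorem of Leighton, Maggs and Rao~\cite{LMR94}, that unit packets can be routed in time $\mO(\text{congestion}+\text{dilation})$ with buffers of constant size.

The result is best possible apart from the constants. The number $16$ cannot be replaced by a number below $1/2$, and the approximation ratio cannot be a constant below $3/2$ unless P${}={}$NP. Our ratio is large, namely $6721$, and we have not optimized it.

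We obtain much better completion times in two cases. For uniform transit time, we attain the optimum with all three capacities augmented by $\mO(\sigma(w))$. For uniform product size, we give a $6$-approximation algorithm with no augmentation; the approximation algorithms of~\cite{IKMO} for this case need one of the three capacities to be unbounded. Table~\ref{tab:results} compares the results. For general sizes and transit times, the algorithm of~\cite{IKMO} still has the better guarantee on completion time.

\begin{table}[t]
\caption{Earlier and new guarantees. All algorithms run in polynomial time.}\label{tab:results}
\centering\footnotesize
\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c||c|c|c|c|}\hline
product & transit & completion & \multicolumn{2}{c|}{augmentation} & reference\\ \cline{4-5}
size & time & time & warehouse & carry-out, carry-in & \\ \hline\hline
general & general & $\opt$ & $c$ & $2\sigma^+,\ 2\sigma^-$ & \cite{IKMO}\\
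general & general & $6\,\opt$ if $c\equiv\infty$ & none & none & \cite{IKMO}\\
general & general & $\mO(\opt)$ & $16\sigma$ & none & Th.~\ref{th:main}\\ \hline
general & uniform & $\opt$ & $5\sigma^++10\sigma^-$ & $3\sigma^+,\ 6\sigma^-$ & Th.~\ref{th:transit}\\ \hline
uniform & general & $2\,\opt$ if $d^+$ or $d^-\equiv\infty$ & none & none & \cite{IKMO}\\
uniform & general & $4\,\opt$ if $c\equiv\infty$ & none & none & \cite{IKMO}\\
uniform & general & $6\,\opt$ & none & none & Th.~\ref{th:size}\\ \hline
\end{tabular}
\end{table}

The proof of the main result has two parts. First, we divide the products into rounds so that no warehouse is overloaded in any round, falls behind in dispatching, or runs ahead in receiving (Theorem~\ref{th:rounds}). To construct $T$ rounds, we recursively put \emph{all} products into the first $T/2$ rounds, and then thin these rounds by half, which also halves the inherited errors. The removed products are planned afresh in the remaining rounds. Because their old order is discarded, one-sided rounding suffices. Second, we give each product a time window around its round, and place the products greedily in order of increasing transit time. A product with a long transit time has more competitors, but it also has a proportionally longer window.

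Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:transit} constructs the rounds and treats uniform transit time. Section~\ref{sec:size} introduces the greedy placement for uniform product size. Section~\ref{sec:general} combines the two parts, and Section~\ref{sec:lower} gives the lower bounds.

\section{Preliminaries}\label{sec:prelim}

Let $P$ be a set of $m\ge1$ products and $W$ a set of warehouses. Sizes and capacities are positive rationals, transit times are positive integers, and $s(p)\ne t(p)$ for all $p$. Products of size zero can be ignored, and an unbounded capacity can be replaced by the total size of $P$. For integers $a\le b$, the set $\{a,\dots,b\}$ is written $[a,b]$. Put
\[
P^+(w)=\{p\in P\mid s(p)=w\},\qquad P^-(w)=\{p\in P\mid t(p)=w\}.
\]
For $X\subseteq P$, let $\out_w(X)$ and $\inn_w(X)$ be the total sizes of $X\cap P^+(w)$ and $X\cap P^-(w)$. Let $\sigma^\pm(w)$ be the largest size in $P^\pm(w)$, or $0$ if that set is empty, and define
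\[
\sigma(w)=\max\{\sigma^+(w),\sigma^-(w)\},\qquad c_0(w)=\max\{\out_w(P),\inn_w(P)\}.
\]
Our standing assumptions, all necessary for feasibility, are
\begin{equation}\label{eq:standing}
\sigma^+(w)\le d^+(w),\qquad \sigma^-(w)\le d^-(w),\qquad c_0(w)\le c(w)\qquad (w\in W).
\end{equation}

A \emph{schedule} gives each product $p$ a nonnegative integer departure time $\varphi(p)$. The product arrives at time $\varphi(p)+\tau(p)$, and the latest arrival time is the \emph{completion time}. It is convenient to put $\delta(p)=\tau(p)-1$. The \emph{stock} of $w$ at an integer time $\theta$ is
\begin{equation}\label{eq:stock}
\stock_w(\theta)=\out_w(P)-\out_w(\{p\mid \varphi(p)<\theta\})+\inn_w(\{p\mid \varphi(p)+\delta(p)<\theta\}).
\end{equation}
The schedule is \emph{feasible} if the following hold for every $w$ and $\theta$:
\begin{enumerate}
\item[(i)] $\out_w(\{p\mid\varphi(p)=\theta\})\le d^+(w)$;
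\item[(ii)] $\inn_w(\{p\mid\varphi(p)+\tau(p)=\theta\})\le d^-(w)$;
\item[(iii)] $\stock_w(\theta)\le c(w)$.
\end{enumerate}
These are the conditions of~\cite{IKMO}. Translating all departure times does not affect them, so a construction may use negative times and shift the schedule at the end.

Let $\opt$ be the minimum completion time of a feasible schedule, or $\infty$ if there is none. Put $\tau_{\max}=\max_p\tau(p)$ and
\[
\rho_{\max}=\max_{w\in W}\max\left\{\left\lceil\frac{\out_w(P)}{d^+(w)}\right\rceil,\left\lceil\frac{\inn_w(P)}{d^-(w)}\right\rceil\right\}.
\]
By~\eqref{eq:standing}, $1\le\rho_{\max}\le m$. Under (i) and (ii), some warehouse has at least $\rho_{\max}$ distinct departure times or at least $\rho_{\max}$ distinct arrival times. This gives the following bound.

\begin{lemma}[see {\cite[Lemma 3.2]{IKMO}}]\label{lem:lb}
A schedule satisfying {\rm(i)} and {\rm(ii)} has completion time at least $\tau_{\max}$ and at least $\rho_{\max}+\min_p\tau(p)-1$.
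\end{lemma}

A \emph{partition of $Q\subseteq P$ into $T$ rounds} is a sequence $(R_1,\dots,R_T)$ of disjoint, possibly empty sets with union $Q$. We write $R_{\le i}=R_1\cup\dots\cup R_i$ and $R_{\le0}=\emptyset$. A family of nonempty sets is \emph{laminar} if any two members are disjoint or nested. Its maximal members are its \emph{roots}. The \emph{parent} of any other member is the smallest member properly containing it.

\section{Uniform Transit Time}\label{sec:transit}

In this section product sizes are arbitrary, and we prove the following result.

\begin{theorem}\label{th:transit}
Suppose that $\tau(p)=\mu$ for all $p\in P$. We can compute in polynomial time a schedule with completion time at most $\rho_{\max}+\mu-1\le\opt$ that is feasible for the capacities
\[
d^+(w)+3\sigma^+(w),\qquad d^-(w)+6\sigma^-(w),\qquad c(w)+5\sigma^+(w)+10\sigma^-(w).
\]
\end{theorem}

It follows from a partition theorem that involves neither capacities nor transit times. We use that theorem again in Section~\ref{sec:general}. It can be read as a statement about an arbitrary weighted bipartite multigraph, whose edges are the products and whose two sides are the sources and the sinks.

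\begin{theorem}\label{th:rounds}
For every integer $T\ge1$, we can compute, in time polynomial in $T$ and the input size, a partition $(R_1,\dots,R_T)$ of $P$ such that for all $w\in W$ and $i\in[1,T]$,
\begin{align}
\out_w(R_i)&\le \tfrac1T\,\out_w(P)+3\sigma^+(w), &
\inn_w(R_i)&\le \tfrac1T\,\inn_w(P)+6\sigma^-(w),\label{eq:load}\\
\out_w(R_{\le i})&\ge \tfrac iT\,\out_w(P)-5\sigma^+(w), &
\inn_w(R_{\le i})&\le \tfrac iT\,\inn_w(P)+10\sigma^-(w).\label{eq:prefix}
\end{align}
\end{theorem}

Bounds of type~\eqref{eq:load} alone follow from~\cite{KMRT15}. The point is to obtain~\eqref{eq:prefix} at the same time, with errors independent of $T$.

\subsection{One-sided rounding}

Let $Q\subseteq P$, and let $\LL^+$ and $\LL^-$ be laminar families, each with union $Q$. A set that belongs to both families is treated as two different members. For $z\in\mathbb{R}^Q$ and nonempty $X\subseteq Q$, put $z(X)=\sum_{p\in X}z_p$ and $\sigma(X)=\max_{p\in X}\size(p)$.

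The next two lemmas adapt the alternating cycle argument of Dinitz, Garg and Goemans~\cite{DGG99}. We give full proofs, because we also need two-sided bounds at the roots and a version that stops early.

\begin{lemma}\label{lem:direction}
For every nonempty $A\subseteq Q$, we can find in polynomial time a nonzero vector $g\in\{-1,0,1\}^Q$, vanishing outside $A$, such that every member $X$ with $|X\cap A|\ge2$ satisfies
\[
g(X)\ge0\ \text{ if } X\in\LL^+,\qquad g(X)\le0\ \text{ if } X\in\LL^-,\qquad g(X)=0\ \text{ if $X$ is a root}.
\]
\end{lemma}

\begin{proof}
Call a member $X$ \emph{crowded} if $|X\cap A|\ge2$. We build a directed multigraph. Its nodes are the members of the two families that meet $A$, and one more node $o$, which serves as the parent of every root that is not crowded. It has two kinds of arcs.
\begin{itemize}
\item For each $p\in A$, an arc $a_p$ leads from the smallest member of $\LL^+$ containing $p$ to the smallest member of $\LL^-$ containing $p$.
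\item For each node $X\neq o$ that is not a crowded root, an arc $a_X$ joins $X$ and its parent. It points towards $X$ if $X\in\LL^+$, and away from $X$ if $X\in\LL^-$.
\end{itemize}
Let $\gamma$ be a circulation, with negative values allowed. Summing flow conservation over $X$ and its descendants shows that $\sum_{p\in X\cap A}\gamma(a_p)$ equals $0$ if $X$ is a crowded root, and equals $\gamma(a_X)$ otherwise.

We consider walks that may traverse arcs in either direction, with one restriction: if $X$ is crowded, then $a_X$ may be traversed only from the parent to $X$. We claim that a walk entering a node $X\ne o$ can always leave it by a different arc.

Call the arcs at $X$ other than $a_X$ its \emph{lower arcs}. They correspond to the parts of a partition of $X\cap A$, where $a_p$ stands for $\{p\}$ and the arc $a_Y$ of a child $Y$ stands for $Y\cap A$. Any lower arc may be used to leave $X$. So the claim holds if the walk enters by $a_X$. If it enters by a lower arc, then by the restriction this arc stands for exactly one product. If $X$ is crowded, it therefore has another lower arc. If $X$ is not crowded, the walk may leave by $a_X$. This proves the claim.

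Start a walk at $o$ if $o$ is not isolated, and otherwise along a lower arc of any other node. Continue, always leaving by an arc different from the one just used, until a node is repeated. The walk cannot get stuck, since reaching $o$ is already a repetition. Its last part is a simple cycle that obeys the restriction. The cycle contains some arc $a_p$, because the arcs $a_X$ form a forest.

Let $\gamma$ be $1$ on the arcs that the cycle traverses forwards, $-1$ on those that it traverses backwards, and $0$ elsewhere. Put $g_p=\gamma(a_p)$ for $p\in A$. For a crowded member $X$ that is not a root, the restriction gives $\gamma(a_X)\ge0$ if $X\in\LL^+$, and $\gamma(a_X)\le0$ if $X\in\LL^-$. Hence $g$ is as required.
\end{proof}

A \emph{portion vector} is a vector $z\in\mathbb{Q}^Q$ with $0\le z_p\le\size(p)$ for all $p$. Product $p$ is \emph{fractional} in $z$ if both inequalities are strict.

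\begin{lemma}\label{lem:round}
Given a portion vector $z$, we can compute in polynomial time a portion vector $z'$ that differs from $z$ only on products fractional in $z$, such that
\begin{equation}\label{eq:minus}
\begin{aligned}
z'(X)&\le z(X)+\sigma(X) &&\text{for all } X\in\LL^-,\\
z'(X)&\ge z(X)-\sigma(X) &&\text{for all roots $X$ of } \LL^-.
\end{aligned}
\end{equation}
In addition, we can require either one of the following.
\begin{enumerate}
\item[\rm(a)] No product is fractional in $z'$, and $z'(X)\ge z(X)-\sigma(X)$ for all $X\in\LL^+$.
\item[\rm(b)] Provided that $\LL^+$ is a partition of $Q$, every $X\in\LL^+$ satisfies $z'(X)=z(X)$ and contains at most one product fractional in $z'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $z'=z$. For (a), let $A$ be the set of products that are currently fractional. For (b), let $A$ consist of those fractional products whose member of $\LL^+$ contains another fractional product.

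While $A\ne\emptyset$, take $g$ from Lemma~\ref{lem:direction} and replace $z'$ by $z'+\eta g$, where $\eta>0$ is the largest number that yields a portion vector. Then update $A$. In each iteration some product ceases to be fractional, and no product ever enters $A$. So there are at most $|Q|$ iterations. Each $\eta$ has the form $z'_p$ or $\size(p)-z'_p$, so a common denominator of the sizes and of $z$ remains a common denominator of $z'$.

Consider a member $X$ of either family. As long as $|X\cap A|\ge2$, the value $z'(X)$ does not decrease if $X\in\LL^+$, does not increase if $X\in\LL^-$, and is constant if $X$ is a root. Once $|X\cap A|\le1$, at most one coordinate in $X$ changes again, so $z'(X)$ moves by at most $\sigma(X)$ from its value at that moment. This proves~\eqref{eq:minus} and (a).

In case (b), each $X\in\LL^+$ is a root, and $|X\cap A|$ is never $1$. Hence $z'(X)$ never changes. At the end $A=\emptyset$, so $X$ contains at most one fractional product.
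\end{proof}

\subsection{Thinning a sequence of rounds}

We next select about a $\lambda$-fraction of a sequence of rounds. At a sink we need upper bounds both for single rounds and for prefixes, and these sets form one laminar family. At a source we need upper bounds for single rounds but \emph{lower} bounds for prefixes. We reconcile these by rounding in two stages.

To treat sources and sinks together, we call each of the triples
\[
(f,\kappa,\varepsilon)=(\out_w,\,-1,\,\sigma^+(w))\qquad\text{and}\qquad (f,\kappa,\varepsilon)=(\inn_w,\,+1,\,2\sigma^-(w)),
\]
where $w\in W$, a \emph{gate}.

\begin{lemma}\label{lem:thin}
Given a partition $(Q_1,\dots,Q_k)$ of $Q\subseteq P$ and a rational $0<\lambda<1$, we can compute in polynomial time a set $S\subseteq Q$ such that, for every gate $(f,\kappa,\varepsilon)$ and every $i\in[1,k]$,
\begin{align}
f(S\cap Q_i)&\le\lambda f(Q_i)+\varepsilon,\label{eq:s1}\\
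\kappa\bigl(f(S\cap Q_{\le i})-\lambda f(Q_{\le i})\bigr)&\le\varepsilon,\label{eq:s2}\\
f(S)&\ge\lambda f(Q)-\varepsilon.\label{eq:s3}
\end{align}
\end{lemma}

\begin{proof}
Put $z_p=\lambda\,\size(p)$. Let $\LL^-$ consist of the nonempty sets of the forms $Q_i\cap P^-(w)$ and $Q_{\le i}\cap P^-(w)$. This family is laminar, and its roots are the nonempty sets $Q\cap P^-(w)$.

First apply Lemma~\ref{lem:round}(b) to $z$, with $\LL^+$ consisting of the nonempty sets $Q_i\cap P^+(w)$. Call the result $z'$. Then apply Lemma~\ref{lem:round}(a) to $z'$, with the same $\LL^-$ but with $\LL^+$ consisting of the nonempty sets $Q_{\le i}\cap P^+(w)$. Call the result $z''$, and let $S=\{p\mid z''_p=\size(p)\}$.

For $f=\inn_w$, all three inequalities follow by using~\eqref{eq:minus} twice. Now let $f=\out_w$. The first stage preserves the sum over every set $Q_i\cap P^+(w)$, and therefore over every union of such sets. The second stage changes at most one coordinate in $Q_i\cap P^+(w)$, which gives~\eqref{eq:s1}. It lowers the sum over $Q_{\le i}\cap P^+(w)$ by at most $\sigma^+(w)$. This gives~\eqref{eq:s2}, and for $i=k$ it gives~\eqref{eq:s3}.
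\end{proof}

\subsection{Constructing the rounds}

The partition is computed by Algorithm \textsc{Rounds}. Note that its first recursive call receives the whole set $Q$.

\begin{algorithm}[ht]
\caption{\textsc{Rounds}$(Q,T)$}
\begin{algorithmic}[1]
\REQUIRE A set $Q\subseteq P$ and an integer $T\ge1$.
\ENSURE A partition of $Q$ into $T$ rounds.
\IF{$T=1$}
\STATE Return $(Q)$.
\ENDIF
\STATE $k\leftarrow\lfloor T/2\rfloor$, \ $\ell\leftarrow T-k$, \ $\lambda\leftarrow k/T$.
\STATE $(Q_1,\dots,Q_k)\leftarrow{}$\textsc{Rounds}$(Q,k)$.
\STATE Compute $S$ from $(Q_1,\dots,Q_k)$ and $\lambda$ by Lemma~\ref{lem:thin}.
\STATE $(Q'_1,\dots,Q'_\ell)\leftarrow{}$\textsc{Rounds}$(Q\setminus S,\ell)$.
\STATE Return $(S\cap Q_1,\dots,S\cap Q_k,\ Q'_1,\dots,Q'_\ell)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:invariant}
Let $(R_1,\dots,R_T)$ be the output of {\rm\textsc{Rounds}}$(Q,T)$. For every gate $(f,\kappa,\varepsilon)$ and every $i\in[1,T]$,
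\begin{align}
f(R_i)&\le\frac{f(Q)}T+\Bigl(3-\frac3T\Bigr)\varepsilon,\label{eq:i1}\\
\kappa\Bigl(f(R_{\le i})-\frac iTf(Q)\Bigr)&\le\Bigl(2+\frac{3i}T\Bigr)\varepsilon.\label{eq:i2}
\end{align}
\end{lemma}

\begin{proof}
We use induction on $T$, for all sets $Q$ simultaneously. The case $T=1$ is immediate. For $T\ge2$ we have $1/3\le\lambda\le1/2$ and $\ell\le2T/3$.

First let $i\le k$. By~\eqref{eq:s1} and the induction hypothesis for the first call,
\[
f(R_i)\le\lambda\Bigl(\frac{f(Q)}k+\Bigl(3-\frac3k\Bigr)\varepsilon\Bigr)+\varepsilon
=\frac{f(Q)}T+\Bigl(3\lambda+1-\frac3T\Bigr)\varepsilon .
\]
Similarly, by~\eqref{eq:s2},
\begin{align*}
\kappa\Bigl(f(R_{\le i})-\frac iTf(Q)\Bigr)
&=\kappa\bigl(f(S\cap Q_{\le i})-\lambda f(Q_{\le i})\bigr)+\lambda\kappa\Bigl(f(Q_{\le i})-\frac ikf(Q)\Bigr)\\
&\le\varepsilon+\lambda\Bigl(2+\frac{3i}k\Bigr)\varepsilon=\Bigl(1+2\lambda+\frac{3i}T\Bigr)\varepsilon .
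\end{align*}
Since $\lambda\le1/2$, these bounds imply~\eqref{eq:i1} and~\eqref{eq:i2}.

Next let $i=k+j$ with $j\in[1,\ell]$. By~\eqref{eq:s3}, we have $f(Q\setminus S)\le(\ell/T)f(Q)+\varepsilon$. The induction hypothesis for the second call gives
\[
f(R_i)\le\frac{f(Q\setminus S)}\ell+\Bigl(3-\frac3\ell\Bigr)\varepsilon\le\frac{f(Q)}T+\Bigl(3-\frac2\ell\Bigr)\varepsilon .
\]
As $2/\ell\ge3/T$, this proves~\eqref{eq:i1}. For~\eqref{eq:i2}, put $u=j/\ell$, so that $i/T=u+(1-u)\lambda$. Since $f$ is additive,
\[
f(R_{\le i})-\frac iTf(Q)=(1-u)\bigl(f(S)-\lambda f(Q)\bigr)+\bigl(f(Q'_{\le j})-uf(Q\setminus S)\bigr).
\]
Multiply by $\kappa$. Apply~\eqref{eq:s2} with index $k$ to the first term, and the induction hypothesis to the second. Using $3\lambda\ge1$, we obtain the upper bound
\[
(1-u)\varepsilon+(2+3u)\varepsilon\le\bigl(2+3u+3(1-u)\lambda\bigr)\varepsilon=\Bigl(2+\frac{3i}T\Bigr)\varepsilon .\qedhere
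\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rounds}]
Run \textsc{Rounds}$(P,T)$. The errors in~\eqref{eq:i1} and~\eqref{eq:i2} are at most $3\varepsilon$ and $5\varepsilon$, which gives~\eqref{eq:load} and~\eqref{eq:prefix}. The recursion tree is binary and has $T$ leaves, so Lemma~\ref{lem:thin} is applied $T-1$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:transit}]
Apply Theorem~\ref{th:rounds} with $T=\rho_{\max}\le m$, and dispatch $R_i$ at time $i-1$. The completion time is at most $\rho_{\max}+\mu-1$, which is at most $\opt$ by Lemma~\ref{lem:lb}. At any time at most one round departs and at most one arrives, so~\eqref{eq:load} gives the stated carry capacities. At a time $\theta\ge0$, put $i=\min\{\theta,T\}$. All of $R_{\le i}$ has departed, and nothing outside it has arrived. By~\eqref{eq:stock} and~\eqref{eq:prefix},
\[
\stock_w(\theta)\le\Bigl(1-\frac iT\Bigr)\out_w(P)+\frac iT\,\inn_w(P)+5\sigma^+(w)+10\sigma^-(w).
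\]
The first two terms sum to at most $c_0(w)\le c(w)$.
\end{proof}

\section{Uniform Product Size}\label{sec:size}

When transit times differ, products from many rounds may arrive together. We first show how to prevent this when all products have the same size. This case is strongly NP-hard~\cite[Theorem 6.7]{IKMO}.

\begin{theorem}\label{th:size}
For uniform product size and arbitrary transit times and capacities, we can compute in polynomial time a feasible schedule with completion time at most $6\,\opt$.
\end{theorem}

\begin{proof}
Scale the sizes to $1$ and round the capacities down. This does not change the set of feasible schedules. Let $\rho$ be the value of $\rho_{\max}$ in the resulting instance.

Ishii et al.~\cite[Theorem 3.1 and its proof]{IKMO} show that if all transit times of such an instance are replaced by $1$, then a feasible schedule with completion time $\rho$ can be computed in polynomial time. In other words, we obtain a partition $(R_1,\dots,R_\rho)$ of $P$ such that, for all $w$ and $i$,
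\begin{gather}
\out_w(R_i)\le d^+(w),\qquad \inn_w(R_i)\le d^-(w),\label{eq:u1}\\
\out_w(P)-\out_w(R_{\le i})+\inn_w(R_{\le i})\le c(w).\label{eq:u2}
\end{gather}
Give each $p\in R_i$ the \emph{nominal time} $\nu(p)=4i$ and the \emph{window} $I(p)=[\nu(p)-\delta(p),\,\nu(p)]$.

Every choice of departure times $\varphi(p)\in I(p)$ obeys the warehouse capacities. Indeed, such a choice has $\varphi(p)\le\nu(p)\le\varphi(p)+\delta(p)$. Let $i$ be the number of rounds with nominal time less than $\theta$. By~\eqref{eq:stock}, $\stock_w(\theta)$ is at most the left-hand side of~\eqref{eq:u2}.

Now take the products in nondecreasing order of transit time. Give each the latest time in its window at which it fits both carry capacities together with the products already placed. We show that such a time exists for the current product $p$. Write $\delta=\delta(p)$.

For $p$ and for every product already placed, departure is between $0$ and $\delta$ steps before the nominal time, and arrival is between $1$ and $\delta+1$ steps after it. So an earlier product $q$ can depart or arrive together with $p$ only if $|\nu(q)-\nu(p)|\le\delta$. This confines $q$ to at most $N=2\lfloor\delta/4\rfloor+1$ rounds, one of which contains $p$.

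By~\eqref{eq:u1}, these rounds contain at most $Nd^+(s(p))-1$ products other than $p$ with source $s(p)$. It takes $d^+(s(p))$ of them to fill a time step, so the source rules out at most $N-1$ times. The same holds for the sink. Since $2(N-1)\le\delta$ and $|I(p)|=\delta+1$, some time remains. At most $2(m-1)$ times are ever ruled out, so it is found in polynomial time.

All departures are at time $5-\tau_{\max}$ or later, and all arrivals are at time $4\rho+\tau_{\max}$ or earlier. After a shift, the completion time is at most $4\rho+2\tau_{\max}-5$. By Lemma~\ref{lem:lb}, this is at most $6\,\opt$.
\end{proof}

\section{An Approximation Algorithm for General Cases}\label{sec:general}

We now prove the main result. Recall that $c_0(w)\le c(w)$ is the larger of the initial and final stocks of $w$.

\begin{theorem}\label{th:main}
For every instance satisfying~\eqref{eq:standing}, we can compute in deterministic polynomial time a schedule such that
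\begin{enumerate}
\item[\rm(a)] all carry-out and carry-in capacities are obeyed;
\item[\rm(b)] $\stock_w(\theta)\le c_0(w)+16\sigma(w)$ for every warehouse $w$ and time $\theta$;
\item[\rm(c)] the completion time is at most $\tau_{\max}+6720\,\rho_{\max}$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:lb}, the completion time is at most $6721$ times that of any schedule satisfying (a), however much storage that schedule uses. In particular, we obtain a statement without augmentation.

\begin{corollary}
If $c(w)\ge c_0(w)+16\sigma(w)$ for all $w\in W$, then a feasible schedule exists, and the reallocation problem can be approximated within a constant factor in polynomial time.
\end{corollary}

The rounds of Theorem~\ref{th:rounds} may exceed a carry capacity, so some of them must be spread over several steps. Spreading a round can raise a stock by as much as the volume of that round, which may be far more than $\sigma(w)$. Fortunately, the two difficulties do not occur at the same warehouse. Call $w$ \emph{wide} if
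\[
\min\{d^+(w),d^-(w)\}\ge7\sigma(w),
\]
and \emph{narrow} otherwise. We will see that a wide warehouse can handle a whole round in one step, while a narrow warehouse can afford to receive one round ahead of its departures.

\subsection{The algorithm}

Put
\[
T=7\rho_{\max},\qquad D=120,\qquad C=4D,
\]
and let $(R_1,\dots,R_T)$ be the partition of Theorem~\ref{th:rounds}. We have $\out_w(P)/T\le d^+(w)/7$ and $\inn_w(P)/T\le d^-(w)/7$. Hence~\eqref{eq:standing} and~\eqref{eq:load} give, for all $i$,
\begin{align}
\out_w(R_i)&\le\tfrac{22}7\,d^+(w), & \inn_w(R_i)&\le\tfrac{43}7\,d^-(w) &&\text{for every } w,\label{eq:any}\\
\out_w(R_i)&\le d^+(w), & \inn_w(R_i)&\le d^-(w) &&\text{for wide } w.\label{eq:wide}
\end{align}

Let $e(w)=0$ if $w$ is wide, and $e(w)=D$ if $w$ is narrow. For $p\in R_i$, define
\begin{gather*}
\nu(p)=Ci,\qquad h(p)=\min\{\delta(p),CT\},\\
I(p)=\bigl[\nu(p)-h(p)-e(t(p)),\ \nu(p)+e(s(p))\bigr].
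\end{gather*}
Any choice $\varphi(p)\in I(p)$ satisfies
\begin{equation}\label{eq:window}
\varphi(p)\le\nu(p)+e(s(p)),\qquad \varphi(p)+\delta(p)\ge\nu(p)-e(t(p)).
\end{equation}

A tiny product could block a time step for a large one. We keep the two kinds apart by congruences, with coprime moduli at the two ends so that the conditions are compatible for every transit time. Call $\theta\in I(p)$ \emph{admissible} for $p$ if the following conditions hold.
\begin{itemize}
\item If $s(p)$ is narrow, then $\theta\equiv0\pmod2$ when $\size(p)>d^+(s(p))/2$, and $\theta\equiv1\pmod2$ otherwise.
\item If $t(p)$ is narrow, then $\theta+\tau(p)\equiv0\pmod3$ when $\size(p)>d^-(t(p))/2$, and $\theta+\tau(p)\equiv1\pmod3$ otherwise.
\end{itemize}
Any six consecutive times in $I(p)$ include an admissible one. If both ends of $p$ are wide, then all of $I(p)$ is admissible.

\begin{algorithm}[ht]
\caption{\textsc{Reallocate}}
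\begin{algorithmic}[1]
\REQUIRE An instance satisfying~\eqref{eq:standing}.
\ENSURE A schedule satisfying (a)--(c) of Theorem~\ref{th:main}.
\STATE $(R_1,\dots,R_T)\leftarrow{}$\textsc{Rounds}$(P,T)$, where $T=7\rho_{\max}$.
\FOR{$p\in P$ in nondecreasing order of $\tau(p)$}
\STATE Let $\varphi(p)$ be an admissible time at which $p$ fits the carry-out capacity of $s(p)$ and the carry-in capacity of $t(p)$, together with the products already placed.
\ENDFOR
\STATE Add $CT-D$ to all departure times and return the schedule.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

In the next two lemmas, times are taken before the final shift.

\begin{lemma}\label{lem:greedy}
Algorithm {\rm\textsc{Reallocate}} finds a departure time for every product.
\end{lemma}

\begin{proof}
Let $p$ be the current product, and put $h=h(p)$. Call a product $q$ already placed a \emph{rival} if, for some $\theta\in I(p)$, we have $\varphi(q)=\theta$ or $\varphi(q)+\tau(q)=\theta+\tau(p)$. Only rivals can prevent $p$ from fitting. Let $N$ be the number of rounds that contain $p$ or a rival. We claim that
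\begin{equation}\label{eq:N}
N\le1+h/D,\qquad\text{and}\qquad N=1\ \text{ if } h<2D.
\end{equation}

If $h=CT$, then $h\ge2D$ and $N\le T\le h/D$, so the claim holds. Otherwise $h=\delta(p)$, and $h(q)=\delta(q)\le h$ for $q=p$ and for every product $q$ already placed. For each such $q$ and each $\theta\in I(q)$,
\[
\theta-\nu(q)\in[-h-D,\,D],\qquad \theta+\delta(q)-\nu(q)\in[-D,\,h+D].
\]
Thus a rival $q$ satisfies $|\nu(q)-\nu(p)|\le h+2D$, and
\[
N\le2\Bigl\lfloor\frac{h+2D}{4D}\Bigr\rfloor+1 .
\]
The right-hand side is $1$ if $h<2D$. If $h\ge2D$, it is at most $2+h/(2D)\le1+h/D$. This proves~\eqref{eq:N}.

Suppose first that both ends of $p$ are wide and $h<2D$. Then all rivals lie in the round of $p$. By~\eqref{eq:wide}, $p$ fits at the admissible time $\nu(p)$.

In every other case there are at least $19+h/6$ admissible times. Indeed, if an end of $p$ is narrow, then $|I(p)|\ge h+D+1$, and the number of admissible times is at least
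\[
\Bigl\lfloor\frac{h+121}6\Bigr\rfloor\ge\frac{h+116}6\ge19+\frac h6 .
\]
If both ends are wide and $h\ge2D$, their number is $h+1\ge19+h/6$. Since $19/D\le1/6$, it follows from~\eqref{eq:N} that there are at least $19N$ admissible times.

Let $w=s(p)$, and let $\theta$ be an admissible time at which $p$ does not fit $d^+(w)$. Then the products already leaving $w$ at time $\theta$ have total size greater than $d^+(w)/2$. This is clear if $\size(p)\le d^+(w)/2$. Otherwise $w$ is narrow and $\theta$ is even. Since $p$ alone would fit, some product already leaves $w$ at this even time, and by admissibility its size exceeds $d^+(w)/2$.

By~\eqref{eq:any}, the rivals with source $w$ have total size at most $\frac{22}7Nd^+(w)$. So the source rules out at most $\frac{44}7N$ admissible times. The same argument, applied to arrival times modulo $3$, shows that the sink rules out at most $\frac{86}7N$. Since $\frac{130}7N<19N$, some admissible time remains.
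\end{proof}

\begin{lemma}\label{lem:stock}
If $\varphi(p)\in I(p)$ for all $p$, then $\stock_w(\theta)\le c_0(w)+16\sigma(w)$ for all $w$ and $\theta$.
\end{lemma}

\begin{proof}
Put
\[
i=|\{r\in[1,T]\mid Cr+e(w)<\theta\}|,\qquad j=|\{r\in[1,T]\mid Cr-e(w)<\theta\}|.
\]
By~\eqref{eq:window}, every product of $R_{\le i}\cap P^+(w)$ departs before time $\theta$. Also, every product of $P^-(w)$ that has arrived by time $\theta$ lies in $R_{\le j}$. Hence~\eqref{eq:stock} and~\eqref{eq:prefix} give
\[
\stock_w(\theta)\le B+15\sigma(w),\qquad\text{where } B=\Bigl(1-\frac iT\Bigr)\out_w(P)+\frac jT\,\inn_w(P).
\]

If $j=i$, then $B\le c_0(w)$. Otherwise $w$ is narrow, and $j=i+1$ because $2D<C$. Replacing $j$ by $i$, or $i$ by $j$, turns $B$ into a convex combination of $\out_w(P)$ and $\inn_w(P)$. Therefore
\[
B\le c_0(w)+\frac{\min\{\out_w(P),\inn_w(P)\}}T\le c_0(w)+\frac{\min\{d^+(w),d^-(w)\}}7\le c_0(w)+\sigma(w),
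\]
where the last step uses that $w$ is narrow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Lemma~\ref{lem:greedy} gives (a), and Lemma~\ref{lem:stock} gives (b). All windows lie in $[C-CT-D,\,CT+D]$. After the shift by $CT-D$, all departure times lie in $[0,2CT]$. Since $2CT=6720\,\rho_{\max}$, this gives (c). Finally, $T\le7m$ and each window has $\mO(m)$ elements. So the running time is polynomial, even if the transit times are given in binary.
\end{proof}

\section{Lower Bounds and Intractability}\label{sec:lower}

We finish by showing that neither loss in Theorem~\ref{th:main} can be removed. First, extra room proportional to $\sigma(w)$ is needed for a schedule to exist at all.

\begin{proposition}\label{prop:half}
For every $\alpha<1/2$, there is an instance satisfying~\eqref{eq:standing}, with two warehouses and unit transit times, in which every schedule obeying the carry capacities has $\stock_w(\theta)>c(w)+\alpha\sigma(w)$ for some $w$ and $\theta$.
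\end{proposition}

\begin{proof}
Let one product of size $K$ go from $w_1$ to $w_2$, and let $K$ products of size $1$ go from $w_2$ to $w_1$. Put
\[
c(w_1)=c(w_2)=d^+(w_1)=d^-(w_2)=K,\qquad d^+(w_2)=d^-(w_1)=1 .
\]
Then $\sigma(w_1)=\sigma(w_2)=K$. Suppose that the large product departs at time $\theta$, and that $k$ small products depart before $\theta$. Then $\stock_{w_1}(\theta)=K+k$. At most one small product departs at time $\theta$, so $\stock_{w_2}(\theta+1)\ge K+(K-k-1)$. One of the two capacities is therefore exceeded by at least $(K-1)/2$, which is more than $\alpha K$ for large $K$.
\end{proof}

For instances that are known to be feasible, the corresponding limits follow directly from the hardness results of Ishii et al.

\begin{proposition}\label{prop:hard}
Unless ${\rm P}={\rm NP}$, no polynomial-time algorithm returns, for every feasible instance, a schedule that obeys the carry capacities and has either one of the following guarantees:
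\begin{enumerate}
\item[\rm(a)] stock at most $c(w)+\alpha\sigma(w)$ at every $w$, for a fixed $\alpha<1/2$, with any completion time;
\item[\rm(b)] completion time at most $\beta\,\opt$, for a fixed $\beta<3/2$, with any stock.
\end{enumerate}
\end{proposition}

\begin{proof}
Feasibility is NP-complete when all sizes are $1$ or $2$~\cite[Theorem 6.3]{IKMO}, and the capacities may then be rounded down to integers. Stocks are integers and $\alpha\sigma(w)<1$, so a schedule as in (a) is feasible. Running the algorithm and checking its output would thus decide feasibility. For (b), approximation within a constant factor below $3/2$ is NP-hard when the warehouse capacities are unbounded~\cite[Theorem 6.6]{IKMO}, and in that case the stock is irrelevant.
\end{proof}

Thus the least extra room that always permits completion time $\mO(\rho_{\max}+\tau_{\max})$ under the original carry capacities is $\Theta(\sigma(w))$. We do not know the best constant between $1/2$ and $16$, and in particular whether room for a single extra product is enough.

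\end{document}
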